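# Normalized Cut with Exact Linear Constraints from a Random Sample of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear constraints are a convenient language for prior knowledge in graph partitioning. Spectral methods impose them on a relaxed solution, and rounding can then violate the constraints and increase the cut. We study the discrete problem when each node reveals its correct class in an unknown feasible partition, independently with probability $\varepsilon$. On every connected graph with integer weights, we find a $k$-way partition that satisfies $m$ given integer linear constraints exactly. Its expected normalized cut is $O(\sqrt{\log(2/\varepsilon)})$ times that of the unknown partition. For fixed $\varepsilon,k,m$, the running time is polynomial in the total edge weight and the largest constraint coefficient. As a consequence, for each fixed $\varepsilon$, minimum bisection has a randomized $O(\sqrt{\log(2/\varepsilon)})$-approximation with exact balance in time $2^{\varepsilon n}\,\mathrm{poly}(n)$, using no labels.

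## 1. Introduction

Normalized cut [20] is a standard criterion for clustering and image segmentation. A user often knows something about the desired partition, such as the classes of some pixels or the size of a segment. Xu, Li and Schuurmans [21] write this knowledge as linear equations and solve the resulting spectral relaxation by a projected power method. Their experiments suggest that labels and size constraints together give much better segmentations.

Their analysis concerns the relaxed vector. It leaves open whether labels provably help to find a discrete partition with a small cut that obeys the constraints. Without labels this is difficult. One size constraint already gives minimum bisection, where the best published ratio that we know of is $O(\log n)$ [19]. The better ratio $O(\sqrt{\log n})$ of [3] gives up exact balance.

In this paper we show that labels on a random $\varepsilon$ fraction of the nodes give the ratio $O(\sqrt{\log(2/\varepsilon)})$, with the constraints met exactly. The ratio is independent of the size of the graph, and no cluster structure or spectral gap is assumed. The time is polynomial when $\varepsilon$ and the numbers of classes and constraints are fixed, and the weights and coefficients are polynomially bounded integers.

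Simply pinning the labeled nodes is a weak use of them. On average, their edges make up at most a $2\varepsilon$ fraction of the total weight, so a solution may detach them cheaply. Instead we divide the graph into small blocks and use the labels to predict the partition along the block boundaries. The cut objective can then be replaced by a sum of independent block terms. The main work is to show that, when the blocks admit no local improvement, the prediction costs only $O(\sqrt{\log(2/\varepsilon)})$ times the unknown cut.

Section 2 fixes notation. Section 3 gives the algorithm and its analysis, with the main result in Theorem 2. Earlier work is reviewed in Section 4, applications follow in Section 5, and Section 6 lists open questions.

## 2. Preliminaries

Let $\mathcal G$ be a connected graph on a set $V$ of $n\ge2$ nodes, with nonnegative integer weights $w_{uv}$ of total $W\ge n-1$. Sums over $uv$ run over unordered pairs. For $f\in\mathbb R^V$ and node weights $\beta\ge0$, write
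$$cut(f)=\sum_{uv}w_{uv}|f_u-f_v|,\qquad \beta(f)=\sum_u\beta_uf_u .$$
Sets are identified with their indicator vectors. For $x,x'\in\{0,1\}^V$, the vector $x\oplus x'$ marks the nodes where they differ. Note that $cut(x\oplus x')\le cut(x)+cut(x')$, and that $cut(x)\ge1$ if $x$ is not constant.

A $k$-way partition, $k\ge2$, has nonempty classes $x^1,\dots,x^k$, which we stack into one vector $\mathbf x$. With $vol$ denoting the sum of weighted degrees,
$$Ncut(\mathbf x)=\sum_{a=1}^k\frac{cut(x^a)}{vol(x^a)}.$$

A *$p$-sample* is a random set containing each node independently with probability $p$. The unknown partition is always fixed before the sample is drawn.

We call $\beta$ *$s$-expanding* if $\beta(Z)\le3\,cut(Z)$ for every set $Z$ of at most $s$ nodes. Integrating over level sets then gives
$$\beta(f)\le3\,cut(f)\quad\text{for all } f\ge0\text{ with at most } s \text{ nonzero entries.}\tag{1}$$

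## 3. Normalized cut with exact linear constraints

Let $B$ be an integer matrix with $m$ rows and entries of absolute value at most $\Delta$. The problem is
$$\min_{\mathbf x}\ Ncut(\mathbf x)\quad\text{subject to}\quad B\mathbf x=\mathbf c,\quad \mathbf x\text{ a $k$-way partition}.\tag{2}$$
We see a feasible partition $\mathbf y$ on an $\varepsilon$-sample $R$, and we compete with $\mathbf y$. It may be an optimal solution, but it need not be.

We treat one class $y\in\{0,1\}^V$ at a time. Let $\mathcal P$ be a division of $V$ into blocks, and let $\beta_u$ be the weight of the edges from $u$ to other blocks. Given a prediction $\hat y\in\{0,1\}^V$, define
$$U(x)=cut(\hat y)+\sum_{Q\in\mathcal P}\Big(\sum_{uv\subseteq Q}w_{uv}|x_u-x_v|+\sum_{u\in Q}\beta_u|x_u-\hat y_u|\Big).\tag{3}$$
Apart from a constant, each term depends on one block only. On an edge between blocks we have $|x_u-x_v|\le|x_u-\hat y_u|+|\hat y_u-\hat y_v|+|\hat y_v-x_v|$. Hence
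$$cut(x)\le U(x)\quad\text{for every }x.\tag{4}$$
Our aim is to make $U(y)$ small while keeping the blocks small.

### 3.1. Algorithm

Let $J$ be the least positive integer with $2^J\ge290(J+1)^2/\varepsilon^2$, and set
$$p=\frac{\varepsilon}{J+1},\qquad s=\lceil2^{84}p^{-6}\rceil,\qquad t_0=\Big\lceil\frac2p\ln(2W)\Big\rceil,$$
$$L=8193\sqrt{2\ln(2048/p)},\qquad \alpha_0=\lceil9600L\rceil,\qquad\lambda=16\alpha_0 .$$
Then $J=O(\log(2/\varepsilon))$ and $\lambda=O(\sqrt{\log(2/\varepsilon)})$. If $n<2t_0$ we use a single block and $\hat y=0$, so that $U=cut$. Assume from now on that $n\ge2t_0$.

From $R$ we can generate independent $p$-samples $R_0,\dots,R_J\subseteq R$. First thin $R$ to the rate $1-(1-p)^{J+1}\le\varepsilon$. Then give each remaining node a nonempty set of indices, drawn from the corresponding conditional distribution.

For $z\in\{0,1\}^V$, let $\mathrm{Clean}(z)$ minimize $\lambda\,cut(x)+\beta(x\oplus z)$ over $x\in\{0,1\}^V$. This is one minimum cut computation.

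---

**Algorithm 1** Compute the blocks and the prediction

Compute $\mathcal P$, $\beta$ and $P_1,\dots,P_{t_0}$ by Lemma 1
Compute the matrix $K$ by Lemma 5
Compute $z$ from the labels on $R_0$ by Lemma 2
$y^{(0)}=\mathrm{Clean}(z)$
**for** $i=1,\dots,J$
  $\hat\xi_u=p^{-1}\sum_{v\in R_i}K_{uv}\,|y_v-y^{(i-1)}_v|$ for all $u$
  $z=y^{(i-1)}$, flipped at the nodes with $\hat\xi_u>1/2$
  $y^{(i)}=\mathrm{Clean}(z)$
**return** $\mathcal P$ and $\hat y=y^{(J)}$

---

The first two steps do not look at the labels. Each iteration uses fresh labels to estimate where the current prediction is wrong.

### 3.2. Approximation analysis

We begin with the blocks.

**Lemma 1** *In time $n^{O(s)}\mathrm{poly}(W)$ one can find blocks of size at most $\max(s,2t_0)$ whose boundary weights $\beta$ are $s$-expanding, together with row-stochastic matrices $P_1,\dots,P_{t_0}$. The entries of $P_t$ are at most $1/(2t)$, and*
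$$\sum_{u,v}\beta_uP_t(u,v)|x_u-x_v|\le36t\,cut(x)\quad\text{for all }x\in\{0,1\}^V.\tag{5}$$

**Proof** Start with singleton blocks. Call $Z$ *violating* if $\beta(Z)>3\,cut(Z)$. Let $I$ be the weight of the edges inside such a set that join different blocks. Since $\beta(Z)\le2I+cut(Z)$, we have $I>cut(Z)$. Remove the nodes of $Z$ from their blocks and make $Z$ a new block. The total weight between blocks falls by at least $I-cut(Z)\ge1$, so this can happen at most $W$ times.

In each round we first test all sets of size at most $s$. If none is violating, then for each $j=2,4,\dots,2t_0$ we solve the game
$$\min_P\max_d\ \sum_{u,v}\beta_uP(u,v)d(u,v)-18j\sum_{uv}w_{uv}d(u,v)$$
by linear programming. Here $P$ is row-stochastic with entries at most $1/j$, and $d$ is a pseudometric bounded by $1$. If the value is at most zero, the optimal $P$ satisfies (5) for $t=j/2$. We show that a positive value yields a violating set of fewer than $j$ nodes.

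Take an optimal $d$, and let $\rho(u)$ be the least radius at which the closed ball around $u$ has at least $j$ nodes. The function $\rho$ is 1-Lipschitz. Playing the matrix whose rows are uniform on the $j$ nearest nodes gives
$$\beta(\rho)>18j\sum_{uv}w_{uv}d(u,v).$$
For $c\in V$ put $f^c_u=\max\{0,\rho(c)/3-d(c,u)\}$. This function is 1-Lipschitz and has fewer than $j$ nonzero entries. If $f^c_u>0$, then $3d(c,u)<\rho(c)\le\rho(u)+d(c,u)$, so $d(c,u)<\rho(u)$. Thus each node lies in the support of fewer than $j$ of these functions. It follows that
$$3\sum_c cut(f^c)\le6j\sum_{uv}w_{uv}d(u,v)<\beta(\rho)/3\le\sum_c\beta(f^c).$$
Some level set of some $f^c$ is therefore violating. We stop when neither search finds a violating set. ∎

These matrices give a first, coarse prediction.

**Lemma 2** *For nonconstant $y$, the labels on $R_0$ yield $z\in\{0,1\}^V$ with $\mathbb E\,\beta(y\oplus z)\le145p^{-2}cut(y)$.*

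**Proof** For each $u$, draw $v_t$ from $P_t(u,\cdot)$ independently for $t=1,\dots,t_0$. Let $z_u$ be the label of the first $v_t$ in $R_0$, or $0$ if there is none.

Each draw differs from all earlier ones with conditional probability at least $1/2$. So the first $t-1$ draws all miss $R_0$ with probability at most $(1-p/2)^{t-1}$, and this event is independent of $v_t$. By (5) and $\beta(V)\le2W$,
$$\mathbb E\,\beta(y\oplus z)\le\sum_{t\ge1}36t(1-p/2)^{t-1}cut(y)+2W(1-p/2)^{t_0}\le144p^{-2}cut(y)+1.$$
Finally, $cut(y)\ge1$. ∎

To improve this prediction we need two geometric facts. The first extends an inequality for functions of small support to families of vectors that have little mass in any one direction.

**Lemma 3** *Let $\mathcal E(f)=\sum_{uv}c_{uv}(f_u-f_v)^2+\sum_uc_uf_u^2$ have nonnegative coefficients, and let $\mu\ge0$. Suppose that $\sum_u\mu_uf_u^2\le\mathcal E(f)$ whenever $f$ has at most $s$ nonzero entries. If vectors $h_u$ satisfy $\sum_uh_uh_u^\top\preceq\sigma I$, then*
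$$\sum_u\mu_u\|h_u\|^2\le32\,\mathcal E(h)+2100\,\sigma s^{-1/3}\mu(V),$$
*where $\mathcal E(h)$ uses squared norms in place of squares.*

**Proof** Let $A$ be the matrix of $\mathcal E$, and let $N(\tau)$ count the eigenvalues of $\mathrm{diag}(\mu)-32A$ above $\tau$. The Gram matrix of the $h_u$ lies between $0$ and $\sigma I$, so
$$\sum_u\mu_u\|h_u\|^2-32\,\mathcal E(h)\le\sigma\int_0^\infty N(\tau)\,d\tau.\tag{6}$$

Fix $\tau>0$ and put $q=s^{1/3}$. Call $u$ *heavy* if $\mu_u>q\tau$, *light* if $\mu_u\le\tau/32$, and *medium* otherwise. We work with functions that vanish on the heavy nodes. On the other nodes set $\nu_u=\mu_u+\tau/32$, so that $\nu_{\max}/\nu_{\min}\le33q$.

Let $A'$ be the matrix of $\mathcal E'(f)=\mathcal E(f)+\tau\|f\|^2/32$ on these functions. It is symmetric, with nonpositive off-diagonal entries and nonnegative row sums. Also $\mathcal E'(f)\ge\sum_u\nu_uf_u^2$ when $f$ has at most $s$ nonzero entries. Regard $\nu$ as a diagonal matrix and put $H=\nu^{-1/2}A'\nu^{-1/2}$. Let $\Pi$ be the spectral projection of $H$ for the eigenvalues in $[0,1/2]$.

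We first bound the diagonal of $\Pi$. Fix $u$ and let $\psi=e^{-tH}e_u$ and $f=\nu^{-1/2}\psi$, as functions of $t\ge0$. The signs of the off-diagonal entries give $f\ge0$. Since $\nu\dot f=-A'f$, the row sums give $\sum_v\nu_vf_v\le\nu_u^{1/2}$. Hence at most $s$ entries of $f$ exceed $\theta=\nu_{\max}^{1/2}/(s\nu_{\min})$. Truncation does not increase $\mathcal E'$, so
$$\psi^\top H\psi=\mathcal E'(f)\ge\sum_v\nu_v(f_v-\theta)_+^2\ge\|\psi\|^2-2\theta\sum_v\nu_vf_v\ge\|\psi\|^2-\delta,$$
where $\delta=66q/s$. As $\frac d{dt}\|\psi\|^2=-2\psi^\top H\psi$, we obtain
$$e^{-t}\Pi_{uu}\le\|\psi\|^2\le e^{-2t}+\delta .$$
Choosing $e^{-t}=\sqrt\delta$ gives $\Pi_{uu}\le2\sqrt\delta$. This bound is trivial when $\delta>1$.

Next we count eigenvalues. There is a space of dimension at least $N(\tau)-\#\text{heavy}$ whose members vanish on the heavy nodes and satisfy
$$32\,\mathcal E(f)+\tau\|f\|^2\le\sum_v\mu_vf_v^2 .$$
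Take $f$ in this space, scaled so that $\psi=\nu^{1/2}f$ is a unit vector. Then $\psi^\top H\psi\le1/32$, so $\|\psi-\Pi\psi\|\le1/4$. The squared norm of $\psi$ on the light nodes is at most $\tau\|f\|^2/16\le1/16$. Therefore $\Pi\psi$ has norm at least $1/2$ on the medium nodes. Summing over an orthonormal basis of such vectors $\psi$ gives
$$N(\tau)\le\#\text{heavy}+4\sum_{u\text{ medium}}\Pi_{uu}\le|\{\mu>q\tau\}|+8\sqrt\delta\,|\{\mu>\tau/32\}| .$$
The integral over $\tau$ is at most $(1/q+256\sqrt\delta)\mu(V)\le2100s^{-1/3}\mu(V)$. Now apply (6). ∎

For a matrix $X\succeq0$, choose vectors with $X_{uv}=\langle\phi_u,\phi_v\rangle$, and write
$$\eta_u=\|\phi_u\|^2,\qquad d(u,v)=\|\phi_u-\phi_v\|^2,\qquad D(X)=\sum_{uv}w_{uv}d(u,v).$$
These quantities are linear in $X$. Call $X$ *admissible* if $d$ obeys the triangle inequality and $|\eta_u-\eta_v|\le d(u,v)$ for all $u,v$. For $\xi\in\{0,1\}^V$ the matrix $\xi\xi^\top$ is admissible, with $\eta=\xi$ and $D(\xi\xi^\top)=cut(\xi)$.

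When $X\succ0$, define also
$$\hat\phi_u=\phi_u/\|\phi_u\|,\qquad S=\sum_u\hat\phi_u\hat\phi_u^\top,\qquad a_u=(I+pS)^{-1/2}\hat\phi_u .$$
Then $\|a_u\|\le1$ and $\sum_ua_ua_u^\top\preceq I/p$. We will see that $\eta_u\|a_u\|^2$ measures the error of linear prediction at $u$.

The differences between the vectors $a_u$ are controlled only by $\sqrt d$. The second geometric fact replaces them by vectors whose differences are controlled by $d$ itself.

**Lemma 4** *For every admissible $X\succ0$ there are vectors $h_u$ such that*

1. *$\|h_u\|\le2$ and $\sum_uh_uh_u^\top\preceq256p^{-2}I$;*
2. *$\|\eta_uh_u-\eta_vh_v\|\le L\,d(u,v)$;*
3. *$\|a_u\|^2\le4\|h_u\|^2+1/64$.*

**Proof** Set $r=2^{-12}$, $N=128/p$ and $M=\sqrt{2\ln(16N)}$, so that $L=(1+2/r)M$. Say that $v$ is *close to* $u$ if $d(u,v)\le r\eta_u$. In that case $|\eta_v/\eta_u-1|\le r$ and
$$\|a_u-a_v\|\le\|\hat\phi_u-\hat\phi_v\|\le2\|\phi_u-\phi_v\|/\|\phi_u\|\le1/32 .$$

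Let $V_1=\{u:\|a_u\|\ge1/8\}$. If $u\in V_1$, any vector within $1/32$ of $a_u$ has a component of at least $3/32$ in the direction of $a_u$. Since $\sum_va_va_v^\top\preceq I/p$,
$$|\{v:\|a_v-a_u\|\le1/32\}|\le N\quad\text{for every }u\in V_1.\tag{7}$$

Let $g$ be a standard Gaussian vector, and let $\kappa$ clip a real number to $[-M,M]$. Define
$$F_u(g)=\max\Big\{-M\eta_u,\ \max_{v\in V_1}\big[\eta_v\,\kappa(\langle g,a_v\rangle)-L\,d(u,v)\big]\Big\},\qquad h_u=\frac{\mathbb E[g\,F_u(g)]}{\eta_u}.$$
By admissibility, every term in the maximum is $L$-Lipschitz in $u$ with respect to $d$. Thus $|F_u(g)-F_v(g)|\le L\,d(u,v)$ for all $g$. Since $\mathbb E|\langle g,e\rangle|\le1$ for every unit vector $e$, property 2 follows.

If the term of $v$ attains the maximum, then
$$L\,d(u,v)\le M(\eta_u+\eta_v)\le2M\eta_u+M\,d(u,v),$$
so $v$ is close to $u$. Break ties in a fixed order. Let $\pi(u,v)$ be the probability that the term of $v$ is selected and $|\langle g,a_v\rangle|<M$. The function $F_u$ is Lipschitz in $g$, and almost everywhere its gradient is that of the selected term. Gaussian integration by parts gives
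$$h_u=\frac{\mathbb E\,\nabla F_u}{\eta_u}=\sum_{v\in V_1}\pi(u,v)\frac{\eta_v}{\eta_u}\,a_v .\tag{8}$$

The row sums of $\pi$ are at most $1$, so $\|h_u\|\le1+r$. By (7), its column sums are at most $N$. For a unit vector $e$, the Cauchy–Schwarz inequality now gives
$$\sum_u\langle h_u,e\rangle^2\le(1+r)^2\sum_{u,v}\pi(u,v)\langle a_v,e\rangle^2\le2N/p .$$
This proves property 1.

Property 3 is immediate outside $V_1$, so let $u\in V_1$. By (7), with probability at least $1-2Ne^{-M^2/2}=7/8$, every $v$ close to $u$ has $|\langle g,a_v\rangle|<M$. On this event the term of $u$ itself exceeds $-M\eta_u$, so the selected term belongs to a close, unclipped node. Hence $\sum_v\pi(u,v)\ge7/8$. Every $a_v$ that occurs in (8) has a component of at least $\frac34\|a_u\|$ in the direction of $a_u$. Therefore
$$\|h_u\|\ge\tfrac78(1-r)\tfrac34\|a_u\|\ge\tfrac12\|a_u\|.\qquad∎$$

Together the two facts give a single linear estimator that works for every error pattern.

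**Lemma 5** *Let $\beta$ be the weights from Lemma 1. In time polynomial in $W$ and $1/p$ one can compute a matrix $K$ with the following property. For every $\xi\in\{0,1\}^V$ and a $p$-sample $R'$, the estimate $\hat\xi_u=p^{-1}\sum_{v\in R'}K_{uv}\xi_v$ satisfies*
$$\mathbb E\sum_u\beta_u(\hat\xi_u-\xi_u)^2\le\frac{\beta(\xi)}{32}+\alpha_0\,(cut(\xi)+1).\tag{9}$$

**Proof** Define
$$\mathrm{Risk}(K,X)=\sum_u\beta_u\Big(\Big\|\phi_u-\sum_vK_{uv}\phi_v\Big\|^2+\frac1p\sum_vK_{uv}^2\eta_v\Big).$$
This is convex in $K$, and linear and nonnegative in $X\succeq0$. Splitting the error into bias and variance shows that the left side of (9) is at most $\mathrm{Risk}(K,\xi\xi^\top)$.

First fix an admissible $X\succ0$ and put $\mu_u=\beta_u\eta_u$. With $\zeta_v=K_{uv}\sqrt{\eta_v/\eta_u}$, the term of $u$ is
$$\mu_u\Big(\Big\|\hat\phi_u-\sum_v\zeta_v\hat\phi_v\Big\|^2+\|\zeta\|^2/p\Big).$$
The expression in parentheses is a ridge regression objective. Its minimum is $\hat\phi_u^\top(I+pS)^{-1}\hat\phi_u=\|a_u\|^2$, attained with $\|\zeta\|\le1$. Thus
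$$\min_K\mathrm{Risk}(K,X)=\sum_u\mu_u\|a_u\|^2.\tag{10}$$

For $u\ne v$ put $\ell_{uv}=L\,d(u,v)>0$ and $\eta_{uv}=\min(\eta_u,\eta_v)$. For any real $f$,
$$\begin{aligned}|\eta_uf_u^2-\eta_vf_v^2|&\le|\eta_u-\eta_v|(f_u^2+f_v^2)+\eta_{uv}|f_u-f_v|\,|f_u+f_v|\\&\le2\ell_{uv}(f_u^2+f_v^2)+\frac{\eta_{uv}^2}{\ell_{uv}}(f_u-f_v)^2 .\end{aligned}$$
Let $\mathcal E(f)$ be the sum of the last expression over pairs $uv$, with weights $3w_{uv}$. Applying (1) to the function $\eta_uf_u^2$ shows that $\mathcal E$ and $\mu$ satisfy the hypothesis of Lemma 3.

Take $h$ from Lemma 4. Properties 1 and 2 give
$$\eta_{uv}\|h_u-h_v\|\le\ell_{uv}+2|\eta_u-\eta_v|\le3\ell_{uv}.$$
Hence $\mathcal E(h)\le3(16+9)\sum_{uv}w_{uv}\ell_{uv}=75L\,D(X)$. By (10), property 3, Lemma 3 and the choice of $s$,
$$\begin{aligned}\min_K\mathrm{Risk}(K,X)&\le4\Big(2400L\,D(X)+\frac{2100\cdot256}{p^2s^{1/3}}\mu(V)\Big)+\frac{\mu(V)}{64}\\&\le\alpha_0D(X)+\frac{\beta(\eta)}{32}.\end{aligned}\tag{11}$$

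It remains to make $K$ independent of $X$. Let $\mathcal X$ be the compact convex set of matrices $X_0+I/(6W)$, where $X_0$ is admissible with diagonal entries at most $1$. These matrices are admissible and positive definite. For each of them, the minimizer found in (10) lies in the box $|K_{uv}|\le4W$. By (11) and the minimax theorem, the convex function
$$K\mapsto\max_{X\in\mathcal X}\big[\mathrm{Risk}(K,X)-\alpha_0D(X)-\beta(\eta)/32\big]$$
has minimum at most $0$ on this box. Evaluating it is a semidefinite program over a bounded set that contains a ball of inverse-polynomial radius. The ellipsoid method [12] therefore finds, in polynomial time, a matrix $K$ with value at most $\alpha_0/2$.

Now take $X=\xi\xi^\top+I/(6W)$. The added multiple of $I$ does not decrease the risk, and it increases $\alpha_0D(X)+\beta(\eta)/32$ by at most $\alpha_0/3+1/96\le\alpha_0/2$. This proves (9). ∎

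We can now show that the iterations contract the prediction error.

**Theorem 1** *There is an absolute constant $C$ with the following property. For every nonconstant $y\in\{0,1\}^V$ and every $\varepsilon\in(0,1]$, Algorithm 1 runs in time $(2W)^{(2/\varepsilon)^C}$. Its blocks depend only on $\mathcal G$ and $\varepsilon$, and have size at most $b=(2/\varepsilon)^C\log(2W)$. The function $U$ satisfies $cut(x)\le U(x)$ for all $x$, and*
$$\mathbb E\,U(y)\le\alpha\,cut(y),\qquad \alpha=7\lambda=O\big(\sqrt{\log(2/\varepsilon)}\big).$$

**Proof** The time and size bounds follow from Lemmas 1 and 5, and the lower bound on $U$ is (4). Put
$$\Phi(x)=\lambda\,cut(x)+\beta(y\oplus x).$$
If $x=\mathrm{Clean}(z)$, comparison with the candidate $y$ gives
$$\Phi(x)\le\lambda\,cut(x)+\beta(x\oplus z)+\beta(y\oplus z)\le\lambda\,cut(y)+2\beta(y\oplus z).\tag{12}$$
By Lemma 2, $\mathbb E\,\Phi(y^{(0)})\le(\lambda+290p^{-2})\,cut(y)$.

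In iteration $i$, condition on $y^{(i-1)}$ and let $\xi=y\oplus y^{(i-1)}$. The sample $R_i$ is independent of $\xi$. A node with $z_u\ne y_u$ has $|\hat\xi_u-\xi_u|\ge1/2$. Also $cut(\xi)+1\le cut(y^{(i-1)})+2\,cut(y)$. So (9) gives
$$\mathbb E\,\beta(y\oplus z)\le\beta(\xi)/8+4\alpha_0\,cut(y^{(i-1)})+8\alpha_0\,cut(y).$$
Substituting in (12) and using $\lambda=16\alpha_0$, we obtain
$$\mathbb E\,\Phi(y^{(i)})\le\tfrac12\,\mathbb E\,\Phi(y^{(i-1)})+2\lambda\,cut(y).$$
Since $2^J\ge290p^{-2}$, this yields $\mathbb E\,\Phi(\hat y)\le6\lambda\,cut(y)$. Finally, (3) gives $U(y)\le cut(y)+\Phi(\hat y)$. ∎

**Theorem 2** *Let $\mathcal G$ be connected with nonnegative integer weights, and let $\mathbf y$ be any feasible solution of (2). Given $\mathbf y$ on an $\varepsilon$-sample, one can compute a partition $\mathbf x$ that agrees with the revealed labels, satisfies $B\mathbf x=\mathbf c$ exactly, and has*
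$$\mathbb E\,Ncut(\mathbf x)\le\alpha\,Ncut(\mathbf y),\qquad\alpha=O\big(\sqrt{\log(2/\varepsilon)}\big).$$
*The implied constant is absolute. For fixed $\varepsilon,k,m$ the time is polynomial in $W$ and $\Delta$. The same holds with the total weight of cut edges in place of $Ncut$.*

**Proof** Run Algorithm 1 for each class $y^a$. This gives functions $U_1,\dots,U_k$ on the same blocks. For each vector $(v_1,\dots,v_k)$ of positive integers with sum $2W$, minimize
$$\sum_aU_a(x^a)/v_a$$
over partitions that agree with the labels and satisfy $B\mathbf x=\mathbf c$ and $vol(x^a)=v_a$ for all $a$.

This can be done exactly by dynamic programming over the blocks. A state records the partial values of $B\mathbf x$ and of the volumes, so there are at most $(2n\Delta+1)^m(2W+1)^k$ states. Each block has at most $k^b$ assignments, which is polynomial in $W$ for fixed $k$ and $\varepsilon$.

Return the solution of smallest normalized cut among those found. For $v_a=vol(y^a)$, the partition $\mathbf y$ is a candidate. By (4), the output therefore satisfies
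$$Ncut(\mathbf x)\le\sum_aU_a(y^a)/vol(y^a).$$
Taking expectations and using Theorem 1 proves the claim. For the total cut weight, use the objective $\frac12\sum_aU_a(x^a)$. ∎

### 3.3. Discussion

The dependence of the ratio on $\varepsilon$ comes entirely from Lemma 4. A node that is hard to predict has only $O(1/p)$ close nodes, and the largest of their Gaussian projections is typically $O(\sqrt{\log(1/p)})$. The block size affects the running time but not the ratio.

We have not optimized the constants, and the exponent in the running time is very large. The result is a complexity guarantee rather than a practical segmentation method, and we report no experiments. The analysis also needs the revealed labels to be correct, because the variance term in Lemma 5 must vanish at nodes where $\xi=0$.

## 4. Related work

Linear constraints were added to the spectral relaxation of normalized cut in [22, 8, 21], and a Lanczos method for that relaxation is analyzed in [23]. These works do not give an approximation ratio for (2).

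Without labels, Räcke's tree decompositions [19] give the ratio $O(\log n)$ with an exact size constraint. The semidefinite methods of [3] and [4] allow the size to deviate. For sets of size about $\rho n$, the ratio in [4] is $O(\sqrt{\log n\log(1/\rho)})$. A recent preprint [17] shows that every constant ratio is NP-hard for weighted uniform sparsest cut.

Our sampling model has been studied for maximum cut and other maximization problems [7, 11]. Noisy labels on graphs with a cluster structure are considered in [10]. For minimum cuts, the analyses in [5, 9] use samples whose size grows with the number of cut edges, and obtain approximate agreement or approximate balance.

The closest result is that of Manurangsi and Trevisan [16]. They obtain an $O(r)$-approximation in time $\exp(n/2^{r^2})\,n^{O(1)}$ for uniform sparsest cut, and for balanced separator with relaxed balance. They condition a sum-of-squares solution until either most variables are biased or many balls are small. Our split between predictable nodes and nodes with few close neighbors follows that idea. Our algorithm uses actual labels in place of conditioning, and it enforces the constraints exactly.

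Several other ideas are borrowed:

- Lemma 4 plays the role of the structure theorem of [3], in the local forms developed in [14, 16, 6]. Its proof uses the classical maximum formula for Lipschitz extension and Gaussian integration by parts, and does not rely on those theorems.
- The heat kernel step in Lemma 3 is a Nash-type argument, used in [2] to relate small sets to eigenvalue counts. Integrating the count over $\tau$ follows the pattern of Lieb–Thirring inequalities [15].
- Improving a clustering until its boundary is well connected is familiar from [18].
- The cleaning step is a form of flow-based improvement [1].
- Choosing a linear estimator through a semidefinite relaxation of its worst-case risk follows [13].

## 5. Applications

For a single size constraint, the assumptions on the weights and on connectivity can be removed. Taking $\ell=n/2$ below gives minimum bisection.

**Corollary 1** *Fix $\varepsilon$. Consider any graph with nonnegative rational weights and any set $y$ of a given size $\ell$, $0<\ell<n$. From an $\varepsilon$-sample of its labels one can find in polynomial time a set $x$ of size exactly $\ell$ such that $cut(x)\le8\alpha\,cut(y)$ with probability at least $3/4$.*

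**Proof** A set of size $\ell$ and cut zero, if there is one, is found by dynamic programming over the components. Otherwise try every edge weight as the largest weight $\omega$ cut by $y$. For the correct choice, $\omega\le cut(y)\le n^2\omega/2$.

Cap the weights at $5\alpha n^2\omega$, calling the result $\bar w$. Give every pair the new weight $1+\lfloor n^2\bar w_{uv}/\omega\rfloor$. The new graph is connected and has polynomially bounded integer weights. In it, $y$ has cut at most $2n^2cut(y)/\omega$.

By Theorem 2 and Markov's inequality, with probability at least $3/4$ the output has $\bar w$-cut at most $8\alpha\,cut(y)$. This is less than the cap, so no capped edge is cut. Return the best set over all choices of $\omega$. ∎

Guessing the labels gives a result about the ordinary, unlabeled problem.

**Corollary 2** *Fix $\varepsilon$. Without labels, the minimum cut with one side of a prescribed size can be approximated within $O(\sqrt{\log(2/\varepsilon)})$, with probability at least $1/2$, in time $2^{\varepsilon n}$ times a polynomial in the input size. The size is met exactly.*

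**Proof** Draw an $(\varepsilon/4)$-sample $R$. With probability at least $3/4$ it has at most $\varepsilon n$ nodes; otherwise return any feasible set. Run Corollary 1 on every labeling of $R$ and keep the best feasible output. One of these labelings is the restriction of a fixed optimal solution. The two failure probabilities add up to at most $1/2$. ∎

For constant ratios, this extends the trade-off of [16] to exact minimum bisection and to sets of every prescribed size. Trying all sizes also covers uniform sparsest cut. A ratio $o(\sqrt{\log(1/\varepsilon)})$ in Theorem 2 would therefore improve the trade-off of [16] for that problem.

Finally, the number of constraints can be unrestricted if an additive error is allowed.

**Corollary 3** *Fix $\varepsilon$, let $\mathcal G$ be as in Theorem 2, and let a nonconstant $y\in\{0,1\}^V$ satisfy $m$ given rational inequalities $By\le\mathbf c$. From an $\varepsilon$-sample one can find $x\in\{0,1\}^V$ with $\mathbb E\,cut(x)\le\alpha\,cut(y)$, in time polynomial in $W$ and the size of the system. For every $\delta\in(0,1)$, with probability at least $1-\delta$ all rows satisfy*
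$$B_ix\le c_i+\|B_i\|_2\sqrt{(b/2)\ln(m/\delta)},$$
*where $b$ is the block size bound in Theorem 1.*

**Proof** By linear programming, choose a distribution on the assignments of each block so as to minimize the expectation of $U$, subject to the inequalities holding in expectation. The optimum is at most $U(y)$. Sample the blocks independently. Theorem 1 gives the bound on the cut. The squared ranges of the blocks' contributions to $B_ix$ sum to at most $b\|B_i\|_2^2$. Hoeffding's inequality and a union bound finish the proof. ∎

## 6. Conclusion

We have shown that correct labels at any fixed sampling rate $\varepsilon$ allow normalized cut to be approximated within $O(\sqrt{\log(2/\varepsilon)})$ in expectation, with linear constraints satisfied exactly. The algorithm takes polynomial time on connected graphs with polynomially bounded integer data, for fixed numbers of classes and constraints.

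Three questions remain open here. The first is whether the same ratio can be achieved with noisy labels. The second is whether the time can be made polynomial in $1/\varepsilon$, which would give an $O(\sqrt{\log n})$-approximation for minimum bisection. The third is whether the ratio must grow at all as $\varepsilon\to0$ when the exponent of the running time may depend on $\varepsilon$.
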